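# Note on the limits of negative cycle cancelling for inverse minimum cost flow problems under the bottleneck-type Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tayyebi and Aman gave a counter example to the cycle cancelling algorithm of Jiang et al. for the inverse minimum cost flow problem under the bottleneck-type weighted Hamming distance [European Journal of Operational Research 234 (2014) 916–920]. This note determines how far that counter example can be strengthened.

Suppose that the costs are integers and that all arcs have the same fixed integer modification bounds $p$ and $q$. If $\max\{p,q\}\le1$, a suitable choice of cycles always makes the algorithm correct. For every other pair, it is NP-complete to decide whether such a choice exists.

We then consider all algorithms that learn the costs only from negative cycles and never modify an arc whose penalty exceeds the optimal value. With $m$ arcs, of which $f$ are neither empty nor saturated, $1\le f\le m/4$, such algorithms need $\Omega(mf)$ cost modifications in the worst case, even if they always receive a minimum mean cycle. An algorithm attaining this bound is given.

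*Keywords:* Combinatorial optimization; Minimum cost flow problem; Inverse problem; Hamming distance; Lower bound

## 1. Introduction

Let $N(V,A,\mathbf u,\mathbf c)$ be a network with $m$ arcs, capacity vector $\mathbf u$, cost vector $\mathbf c$ and a supply or demand $b(i)$ at each node $i$. Its minimum cost flow problem is (Ahuja, Magnanti, & Orlin, 1993)

$$
\begin{aligned}
&\min \sum_{a\in A}c_ax_a,\\
&\sum_{a\text{ leaves }i}x_a-\sum_{a\text{ enters }i}x_a=b(i)\quad\forall i\in V,\\
&0\le x_a\le u_a\quad\forall a\in A.
\end{aligned}\tag{1}
$$

Given a feasible flow $\mathbf x^0$, the inverse minimum cost flow (IMCF) problem asks for new costs, within given bounds, for which $\mathbf x^0$ is optimal. Under the bottleneck-type weighted Hamming distance, every arc has a penalty, and the largest penalty of a modified arc is minimized. We call an arc *free* if $0<x^0_a<u_a$ and denote the number of free arcs by $f$.

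Jiang, Liu, Wu, and Yao (2010) proposed to choose negative residual cycles one after another, each time pushing the cost of an unused arc of least penalty to its bound. Pushing costs to their bounds is valid for 0–1 problems (Duin & Volgenant, 2006). Tayyebi and Aman (2014) exhibited a flow and a sequence of cycles for which it fails, and observed that the algorithm still solves a restricted version of the problem. They also gave a strongly polynomial algorithm based on shortest paths.

With binary search (Tayyebi & Aman, 2018) and the randomized shortest path algorithm of Hair, Li, Li, and Zhang (2026), their approach takes almost linear time. Little can therefore be gained on the positive side. The negative result leaves more room, because a counter example does not exclude a better choice of cycles or a better way of updating the costs. In this note, we prove the following.

1. We characterize the flows for which the algorithm of Jiang et al. is correct for all data. For every other flow, there are data on which it fails however the cycles are chosen (Theorem 3.1).
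2. Let the costs be integers and let all arcs have the same fixed integer bounds $p$ and $q$. A correct choice of cycles always exists if $\max\{p,q\}\le1$, and deciding its existence is NP-complete otherwise (Corollary 4.2 and Theorem 4.3). Deciding whether a wrong choice exists is NP-complete unless $p=q=0$ (Theorem 4.4).
3. Let the update rule be arbitrary, provided that the costs are learned only from negative cycles and no arc of penalty above the optimal value is ever modified. For $1\le f\le m/4$, the worst case requires $\Theta(mf)$ modifications. This holds even with the minimum mean cycles of Goldberg and Tarjan (1989) and integer data of absolute value at most $m$ (Theorems 5.1 and 5.3). In comparison, the algorithm of Jiang et al. makes at most $m+f$ modifications.

To our knowledge, these questions have not been treated before, but several of the ideas have precedents. Hardness results about the runs of a fixed algorithm were proved by Bodlaender, Thilikos, and Yamazaki (1997) and by Disser and Skutella (2019). Difference constraints are known to become hard when the permitted differences have gaps (see Bodirsky, Martin, & Mottet, 2018). In our reduction, the algorithm itself creates such a gap. Counting the changes of a maintained solution is standard in online optimization (see Bhattacharya, Buchbinder, Levin, & Saranurak, 2023).

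## 2. Problem definition

This section fixes the notation and recalls the algorithm of Jiang et al. Parallel arcs are allowed.

An arc $a=(i,j)$ has a *forward copy* $(i,j)$ in the residual network if $x^0_a<u_a$, and a *backward copy* $(j,i)$ if $x^0_a>0$. Thus the free arcs are those with two copies. Every arc has a penalty $w_a>0$ and finite bounds $p_a,q_a\ge0$. Its new cost is $c_a+\delta_a$.

For a residual arc $e$, let $a(e)$ be the arc of which it is a copy. Put $\sigma_e=1$ and $r_e=q_{a(e)}$ if $e$ is forward. Put $\sigma_e=-1$ and $r_e=p_{a(e)}$ if $e$ is backward. The cost of $e$ is

$$c_e(\delta)=\sigma_e\,(c_{a(e)}+\delta_{a(e)}).$$

To *raise* $e$ by $\theta$ means to add $\sigma_e\theta$ to $\delta_{a(e)}$.

A *cycle* is a simple directed cycle of the residual network. We exclude the cycles formed by the two copies of one free arc, whose cost is always zero. The IMCF problem is

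$$
\begin{aligned}
&\min\ \max\{w_a:\delta_a\ne0\},\\
&\sum_{e\in C}c_e(\delta)\ge0\quad\text{for every cycle }C,\\
&-p_a\le\delta_a\le q_a\quad\forall a\in A,
\end{aligned}\tag{2}
$$

where $\max\emptyset=0$. Its optimal value is denoted by $\lambda^*$.

**Lemma 2.1** (Ahuja et al., 1993). *A directed network has no closed walk of negative cost if and only if there are node labels $\pi$ such that $\pi_j-\pi_i$ is at most the cost of $(i,j)$ for every arc $(i,j)$. If the costs are integers, the labels can be chosen to be integers.*

In the residual network, such labels satisfy $\pi_j-\pi_i=c_a+\delta_a$ for every free arc $a=(i,j)$. The next lemma is the classical feasible differential theorem (Rockafellar, 1984) in our notation. It reduces the problem to shortest paths, as in Tayyebi and Aman (2014).

**Lemma 2.2.** *Let a nonempty compact interval $J_a$ be given for every arc. Give each residual arc $e$ as its length the largest value of $c_e(\delta)$ over $\delta_{a(e)}\in J_{a(e)}$. Some $\delta\in\prod_aJ_a$ leaves no negative cycle if and only if no cycle has negative length.*

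**Proof.** Necessity holds because costs do not exceed lengths. For sufficiency, note that the two copies of a free arc have nonnegative total length, so Lemma 2.1 gives labels $\pi$ for the lengths. For a free arc $a=(i,j)$, set $\delta_a=\pi_j-\pi_i-c_a$, which lies in $J_a$. For an arc with one copy, take the end of $J_a$ that defines its length. The same labels are valid for the resulting costs. □

**Algorithm 1** (Jiang et al., 2010).

*Step 1:* Set $\delta=0$ and $\Omega=\emptyset$.

*Step 2:* If no cycle is negative, output $\delta$ and the value $\max\{w_{a(e)}:e\in\Omega\}$, and stop. Otherwise choose a negative cycle $C$.

*Step 3:* If $C\subseteq\Omega$, declare the problem (2) infeasible and stop.

*Step 4:* Select an arc $e\in C\setminus\Omega$ of least penalty, raise it by $r_e$ and add it to $\Omega$. Go to Step 2.

A *run* is an execution of Algorithm 1 with any permitted choices. It is *correct* if it outputs an optimal solution and the value $\lambda^*$, or rightly declares infeasibility. Otherwise it is *wrong*.

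A run performs Step 4 at most $m+f$ times, and at all times

$$\delta_a\in\{0,\ q_a,\ -p_a,\ q_a-p_a\}\subseteq[-p_a,q_a].\tag{3}$$

In particular, any vector output in Step 2 is feasible.

In the constructions of Sections 4 and 5, all capacities equal 2. Arcs declared free carry one unit of flow and all other arcs carry none. The values $b(i)$ are chosen to make this flow feasible.

## 3. Counter examples for all runs

We first identify the flows on which a counter example can be built. Call a free arc *two-way* if each of its two copies lies on a cycle. This can be tested by two graph searches.

**Theorem 3.1.** *Fix the graph, the capacities and the flow $\mathbf x^0$.*

*(a) If no arc is two-way, every run is correct for all costs, bounds and penalties.*

*(b) If some arc is two-way, then for every $M>1$ there are data with $\lambda^*=1$ on which every run declares infeasibility or outputs a solution of value $M$. The costs can be taken in $\{-1,0\}$ and all bounds equal to 2.*

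**Proof.** (a) This is the monotonicity argument used for 0–1 problems. At most one copy of each arc lies on a cycle. Hence, on any cycle, the arcs in $\Omega$ have their largest possible costs and the other arcs have their original costs.

If $C\subseteq\Omega$, then $C$ is negative for every $\delta$ within the bounds, so the problem is infeasible. If Step 4 selects $e$, all arcs of $C$ with smaller penalty lie in $\Omega$. Then $C$ is negative for every $\delta$ within the bounds that modifies only arcs of penalty below $w_{a(e)}$. On a feasible instance, this gives $w_{a(e)}\le\lambda^*$ for every selected arc, and the output is optimal.

(b) Let $a$ be two-way. Give $a$ cost $-1$ and penalty 1, and give all other arcs cost 0 and penalty $M$. A vector that is zero outside $a$ is feasible exactly when $\delta_a=1$. By (3), a run produces only $\delta_a\in\{-2,0,2\}$. □

## 4. The choice of the cycles

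In this section, we study what can be achieved by choosing the cycles in Step 2 well. We give a selection rule and then show that its range of validity cannot be extended.

### 4.1. A selection rule

The *truncated version* of Algorithm 1 raises $e$ by the smaller of $r_e$ and the absolute value of the cost of $C$. Number the arcs $1,\dots,m$ in nondecreasing order of penalty, and break ties in Step 4 in favour of the smaller number.

**Algorithm 2.**

*Step 1:* Give each residual arc $e$ the length $c_e(0)+r_e$. If some cycle has negative length, choose it in every iteration. Otherwise go to Step 2.

*Step 2:* For $k=m,m-1,\dots,1$, define $\delta^*_k$ as follows.

- Delete the copies of arc $k$. Give a remaining arc $e$ the length $c_e(\delta^*)$ if $a(e)>k$, and the length $c_e(0)+r_e$ if $a(e)<k$.
- For each copy $e$ of arc $k$, let $D_e\le\infty$ be the distance from its head to its tail, and put $g_e=-c_e(0)-D_e$.
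- If some copy has $g_e>0$, set $\delta^*_k=\sigma_eg_e$ and let $C_k$ consist of $e$ and a corresponding shortest path. Otherwise set $\delta^*_k=0$.

*Step 3:* In every iteration, choose $C_k$ for the largest $k$ with $\delta_k\ne\delta^*_k$.

**Theorem 4.1.** *For arbitrary data, the truncated version of Algorithm 1 is correct when its cycles are chosen by Algorithm 2. It changes each cost at most once and takes strongly polynomial time.*

**Proof.** If Step 1 finds a cycle, the problem is infeasible. That cycle stays negative, so the run declares infeasibility. Otherwise the problem is feasible by Lemma 2.2.

We show by downward induction that $\delta^*_k,\dots,\delta^*_m$ extend to a feasible vector. Suppose that $\delta^*_{k+1},\dots,\delta^*_m$ do. Then the network used for arc $k$ has no negative cycle. By Lemma 2.2, a value $\theta\in[-p_k,q_k]$ can be added for arc $k$ if and only if $\sigma_e\theta\ge g_e$ for each copy $e$. These values form a nonempty interval, and $\delta^*_k$ is its point closest to zero. This completes the induction, so $\delta^*$ is feasible.

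Let $\delta^*_k\ne0$. By construction, $C_k$ has cost zero when its arcs $e$ with $a(e)<k$ are raised by $r_e$ and the others follow $\delta^*$. Its cost under $\delta^*$ is no larger, and it is nonnegative. Hence

$$\sum_{e\in C_k}c_e(\delta^*)=0,\qquad \sigma_e\delta^*_{a(e)}=r_e\quad\text{for all }e\in C_k\text{ with }a(e)<k.\tag{4}$$

We claim that, throughout the run, $\delta_j\in\{0,\delta^*_j\}$ for all $j$, and $\delta_{a(e)}=\delta^*_{a(e)}$ for all $e\in\Omega$. Suppose that this holds and that $C_k$ is chosen. By (4), its current cost is

$$-|\delta^*_k|-\sum\{r_e:\ e\in C_k,\ a(e)<k,\ \delta_{a(e)}\ne\delta^*_{a(e)}\}<0.\tag{5}$$

The choice is therefore permitted. The copy of arc $k$ is not in $\Omega$, so Step 4 selects an arc $e$ with $a(e)\le k$.

If $a(e)<k$, then $\delta_{a(e)}=0$. Otherwise (4) would give $\sigma_e\delta_{a(e)}>0$, which is possible only after $e$ has entered $\Omega$. By (5), the arc $e$ is raised by exactly $r_e$.

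If $a(e)=k$, all smaller arcs of $C_k$ lie in $\Omega$, so the sum in (5) is empty. Then $e$ is raised by $|\delta^*_k|\le r_e$.

In both cases $\delta_{a(e)}$ becomes $\delta^*_{a(e)}$, which proves the claim. The run therefore ends with $\delta=\delta^*$ and changes each cost at most once.

If $\delta^*=0$, this is optimal. Otherwise let $k$ be the largest index with $\delta^*_k\ne0$. The reported value is $w_k$. By the choice of $\delta^*_k$, no feasible vector vanishes on all of the arcs $k,\dots,m$, so $\lambda^*=w_k$. The work is dominated by at most $2m+1$ shortest path computations. □

**Corollary 4.2.** *If the costs are integers and all bounds belong to $\{0,1\}$, then Algorithm 1 has a correct run, and one can be found in strongly polynomial time.*

**Proof.** The costs remain integers, so every negative cycle has cost at most $-1$. Since $r_e\le1$, truncation has no effect. □

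### 4.2. Hardness for all other bounds

Fix nonnegative integers $p$ and $q$. An instance has *type* $(p,q)$ if its costs are integers and $p_a=p$, $q_a=q$ for all arcs. The example of Tayyebi and Aman (2014) uses $p=q=10$.

Suppose that we reverse every arc, negate its cost and replace its flow by $u_a-x^0_a$. The residual network is unchanged, and the roles of $p$ and $q$ are exchanged. We may therefore assume below that $q=\max\{p,q\}$.

Both decision problems of this subsection belong to NP, because runs have polynomial length and the problem (2) is solvable in polynomial time.

**Theorem 4.3.** *Let $\max\{p,q\}\ge2$. It is NP-complete to decide whether an instance of type $(p,q)$ has a correct run. This holds for feasible instances in which the penalties are distinct, $|c_a|\le\max\{p,q\}$ for all arcs, and $\mathbf x^0$ is a basic solution.*

**Proof.** We reduce from satisfiability with at most two positive and at most two negative literals in each clause. A 3-SAT formula is brought to this form by replacing each clause $(x\vee y\vee z)$ by $(x\vee y\vee\bar v)\wedge(v\vee z)$, with a new variable $v$. Clauses with three negative literals are treated symmetrically.

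*Construction.* Take a root $o$ and a node for each variable. For each clause, take four new nodes $\alpha,\beta,\mu,\gamma$. Distribute its literals so that each of $\alpha$ and $\beta$ receives at most one positive and at most one negative literal. Add the following arcs.

- Two free arcs: $(\mu,\alpha)$ of cost $p$ and $(\mu,\beta)$ of cost $-1$.
- A *trigger* $(\beta,\gamma)$ of cost 0, an arc $(\gamma,\beta)$ of cost $-1$ and an arc $(\gamma,\alpha)$ of cost 0.
- For each $z\in\{\alpha,\beta\}$, one arc entering $z$. It starts at $x$ if $z$ received the positive literal $x$, and at $o$ if $z$ received no positive literal. Its cost is 0 for $z=\alpha$ and $q-2$ for $z=\beta$.
- For each $z\in\{\alpha,\beta\}$, one arc leaving $z$. It is $(z,x)$ of cost 1 if $z$ received the literal $\bar x$, and $(z,o)$ of cost 0 if $z$ received no negative literal.

Choose distinct penalties so that the free arcs come first, the triggers next, and all other arcs last. Call these last arcs *expensive*. The free arcs form a forest, so $\mathbf x^0$ is basic.

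Let $\lambda$ be the largest penalty of a trigger. Each cycle $\beta$–$\gamma$–$\beta$ has cost $-1$, so $\lambda^*\ge\lambda$. Now change the costs of the free arcs to 0 and those of the triggers to 1. The labels equal to 1 at the nodes $\gamma$ and to 0 elsewhere show that this is feasible. Hence $\lambda^*=\lambda$.

*The gap.* Let $\ell$ be the current cost of the residual path $\alpha$–$\mu$–$\beta$ of a clause. Initially $\ell=-p-1$. A cycle through $\mu$ traverses this whole path or its reverse. We give $(\mu,\alpha)$ a smaller penalty than $(\mu,\beta)$, so that in each direction the copy of $(\mu,\alpha)$ is raised first.

Thus the raises on the path add first $p$ and then $q$ to $\ell$. The raises on its reverse subtract first $q$ and then $p$. Consequently, at every moment of every run,

$$\ell=q-1\quad\text{or}\quad\ell\le-1.\tag{6}$$

*A correct run gives a satisfying assignment.* Its output leaves the expensive arcs unchanged. By Lemma 2.1, the final costs admit integer labels with $\pi_o=0$. Declare $x$ true if $\pi_x\ge1$.

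If all literals of some clause were false, the arcs in the last two items of the construction would give $\pi_\alpha=0$ and $0\le\pi_\beta\le q-2$. Since $\ell=\pi_\beta-\pi_\alpha$, this contradicts (6).

*A satisfying assignment gives a correct run.* Select a true literal in each clause and read the following table.

| Selected literal | $\pi_\alpha$ | $\pi_\beta$ | $\ell$ |
|---|---|---|---|
| positive, at $\alpha$ | $1$ | $0$ | $-1$ |
| negative, at $\beta$ | $0$ | $-1$ | $-1$ |
| negative, at $\alpha$ | $-1$ | $q-2$ | $q-1$ |
| positive, at $\beta$ | $0$ | $q-1$ | $q-1$ |

Until the trigger is raised, the cycle $\alpha$–$\mu$–$\beta$–$\gamma$–$\alpha$ has cost $\ell$. Choose it once, which gives $\ell=-1$. Choose it again if the table requires $\ell=q-1$. Then choose $\beta$–$\gamma$–$\beta$, which raises the trigger by $q$. Do this for all clauses.

Put $\pi_o=0$, $\pi_x=1$ for true variables and $\pi_x=0$ for false ones. Take $\pi_\alpha$ and $\pi_\beta$ from the table, and put $\pi_\mu=\pi_\alpha$ and $\pi_\gamma=\pi_\beta+1$.

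The arcs to and from the variables and the root always permit $\pi_\alpha=0$ and $\pi_\beta\in[0,q-2]$. A true positive literal extends the corresponding range upwards by one, and a true negative literal extends it downwards by one. These arcs are therefore satisfied. The free arcs are satisfied with equality, and the arcs at $\gamma$ are satisfied because $q\ge1$ and $\ell\ge-1$. No negative cycle remains, and the run reports $\lambda$. □

The expensive penalties can be made larger than $M\lambda$ for any fixed $M$. Hence, unless P = NP, no polynomial-time selection rule reaches a solution of value at most $M\lambda^*$ on all instances of such a type that have a correct run.

Recognizing counter examples is also hard, even in the range of Corollary 4.2.

**Theorem 4.4.** *Let $\max\{p,q\}\ge1$. It is NP-complete to decide whether an instance of type $(p,q)$ has a wrong run, even if only one arc is free.*

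**Proof.** Given a digraph $G$ and distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether $G$ has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune, Hopcroft, & Wyllie, 1980).

Add to $G$ a free arc $a=(t_1,s_2)$ of cost $p$ and penalty 1, and an arc $h=(t_2,s_1)$ of cost $-1$ and penalty 2. Add also an arc $a'$ parallel to $a$ and an arc $(s_1,t_2)$. These two arcs and the arcs of $G$ have cost 0 and penalty 3.

Changing the costs of $a$ and $h$ to zero is feasible, and the cycle $s_1$–$t_2$–$s_1$ shows that $\lambda^*=2$. Let $a^+$ and $a^-$ be the forward and backward copies of $a$. The two paths exist if and only if some cycle contains both $a^+$ and $h$.

Suppose that no such cycle exists. As long as only $a^-$ and $h$ have been raised, every residual arc of negative cost belongs to $\{a^-,h\}\setminus\Omega$. A negative cycle contains one of these arcs and therefore does not contain $a^+$. So Step 4 again selects $a^-$ or $h$. Every run thus ends in Step 2 with value at most 2 and is correct.

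Suppose that a cycle $C$ contains $a^+$ and $h$. If $p>0$, first choose the cycle formed by $a^-$ and $a'$. In either case, $a$ now has cost 0 and $C$ has cost $-1$. Choose $C$. The cost of $a$ becomes $q$ and cannot change again. The cycle formed by $a^-$ and $a'$ stays negative unless $a'$ is modified, so every continuation of this run is wrong. □

## 5. Arbitrary update rules

In this section, the cycles are supplied by a subroutine and the rest of the algorithm is unrestricted. We prove a lower bound on the number of cost modifications and then attain it.

A *cycle-driven algorithm* knows the graph, the flow, the bounds and the penalties. It maintains a vector $\delta$ within the bounds, starting from zero. It may call a subroutine that returns a currently negative cycle together with the costs of its arcs, or reports that none exists. It has no other access to $\mathbf c$, but its time and memory are unlimited. A *modification* is a change of one entry of $\delta$.

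The algorithm *succeeds* on a feasible instance if it stops with an optimal solution and has never modified an arc of penalty greater than $\lambda^*$. The second condition is inherited from Algorithm 1, which reports the largest penalty it has touched. In particular, a correct run of Algorithm 1 on a feasible instance succeeds in this sense.

### 5.1. The lower bound

**Theorem 5.1.** *Let $f\ge1$ and $m\ge3f+9$. Consider feasible instances with at most $m$ arcs, of which $f$ are free.*

*(a) There is a subroutine for which every deterministic cycle-driven algorithm that always succeeds makes at least $f(m-3f)$ modifications on some instance with costs in $\{-1,0,1\}$ and all bounds equal to 1.*

*(b) Suppose that the subroutine returns a negative cycle of minimum mean cost, with ties broken by a fixed ordering of the cycles. Then every such algorithm makes at least $f\lfloor(m-3f)/9\rfloor$ modifications on some instance with integer data of absolute value at most $m$.*

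*For randomized algorithms that succeed with probability at least $2/3$ on each instance, one third of these bounds holds in expectation.*

Both parts use one construction, with the following parameters.

| | $K$ | $L$ | $B_i$ for $1\le i\le K$ | all bounds |
|---|---|---|---|---|
| (a) | $m-3f$ | $1$ | 1 for odd $i$, 0 for even $i$ | $1$ |
| (b) | $\lfloor(m-3f)/9\rfloor$ | $4K$ | $K+1-i$ | $2K$ |

Take nodes $s,t,v_1,\dots,v_f$. For each $j$, add a free arc $(s,v_j)$ and arcs $(v_j,t)$ and $(t,v_j)$. Add a path of $L-1$ arcs from a node $t'$ to $s$ and a path of $L-1$ arcs from a node $s'$ to $t$, using new nodes. For $L=1$, this means $t'=s$ and $s'=t$. All these arcs have cost zero.

Finally, add arcs $h_1,\dots,h_K$, where $h_i=(t,t')$ for odd $i$ and $h_i=(s,s')$ for even $i$. The number of arcs is $3f+K+2(L-1)\le m$. The free arcs have penalty 1, the arc $h_i$ has penalty $i+1$, and all other arcs have penalty $K+2$.

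In the instance $I_i$, $1\le i\le K$, the arc $h_k$ has cost $-B_k$ for $k\le i$ and cost $B_1$ for $k>i$. Let $N_i$ be the network without $h_{i+1},\dots,h_K$. The instances $I_i$ and $I_K$ agree on $N_i$. We write $y_j$ for the current cost of $(s,v_j)$.

**Lemma 5.2.** *Consider $I_K$ with the parameters (b). Suppose that no arc of penalty at least $i+1$ has been modified, and that some cycle of minimum mean cost is not contained in $N_i$. Then all $y_j$ are positive if $i$ is odd, and all $y_j$ are negative if $i$ is even.*

**Proof.** Apart from the zero cycles $v_j$–$t$–$v_j$, every cycle consists of a route from $s$ to $t$ and a route back. A route through a node $v_j$ has 2 arcs, and a route through an arc $h_k$ has $L$ arcs. Exchanging the two directions and negating the $y_j$ exchanges the two cases. We may thus assume that $i$ is odd.

Suppose that $y_j\le0$ for some $j$. Let $Z$ be a cycle through an arc $h_l$ with $l>i$. We find a cycle of smaller mean cost.

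If $l$ is odd, it suffices to replace $h_l$ by $h_i$. So let $l$ be even. Then $B_l\le B_i-1\le K-1$, and $L=4K$ gives

$$4B_l<(L-2)z\quad\text{for every }z\ge1.\tag{7}$$

*Case 1: $Z$ returns to $s$ through a node $v_k$.* Its mean cost is $-(B_l+y_k)/(L+2)$.

If $y_k<1$, the cycle through $v_j$ and $h_i$ has the same number of arcs and the smaller cost $y_j-B_i\le-B_l-1$.

If $y_k\ge1$, then $k\ne j$, and the cycle $s$–$v_j$–$t$–$v_k$–$s$ has mean cost at most $-y_k/4$. By (7) with $z=y_k$, this is smaller than the mean cost of $Z$.

*Case 2: $Z$ returns to $s$ through an arc $h_k$ of current cost $d$.* Put $D=\max\{B_i,-d\}$. The mean cost of $Z$ is at least $-(B_l+D)/(2L)$. The cycle through $v_j$ and the cheaper of $h_i$ and $h_k$ has mean cost at most $-D/(L+2)$. By (7) with $z=D-B_l\ge1$, the latter value is smaller. □

**Proof of Theorem 5.1.** First we show that $I_i$ is feasible with $\lambda^*\le i$. Raise $h_1,\dots,h_{i-1}$ to their bounds. Give all free arcs the cost $y=B_i$ if $i$ is odd, and $y=-B_i$ if $i$ is even. For both parameter sets, every $h_k$ with odd $k$ then costs at least $-y$, and every $h_k$ with even $k$ costs at least $y$. So no cycle is negative. Hence an algorithm that succeeds on $I_i$ never modifies an arc of penalty at least $i+1$.

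In part (a), let the subroutine find the least $k\ge0$ for which $N_k$ has a negative cycle, and return the first such cycle in a fixed ordering.

Both subroutines have the following property. If the answer on $I_K$ is a cycle of $N_i$, then the answer on $I_i$ for the same $\delta$ is identical. In part (a), this holds because the instances agree on $N_i$. In part (b), we use in addition that every cycle not contained in $N_i$ is strictly more expensive in $I_i$ than in $I_K$.

Run the algorithm on $I_K$, and let $T_0$ be the starting moment. Let $T_i$ be the first moment at which the algorithm stops or makes a call that is not answered by a cycle of $N_i$. Then $T_0\le T_1\le\dots\le T_K$. Up to $T_i$, the executions on $I_K$ and $I_i$ coincide.

Suppose that the algorithm succeeds on $I_i$. Then $T_i$ is finite, and no arc of penalty at least $i+1$ has been modified by that moment. We claim that, at $T_i$,

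$$y_1,\dots,y_f>0\ \text{ if $i$ is odd},\qquad y_1,\dots,y_f\le0\ \text{ if $i$ is even}.\tag{8}$$

If $N_i$ has no negative cycle at $T_i$, then (8) follows from the cycles through $h_i$ and the nodes $v_j$. Otherwise the algorithm cannot stop, because it would also stop on $I_i$. So it makes a call and receives a cycle not contained in $N_i$. This is impossible in part (a), and in part (b) Lemma 5.2 gives (8).

Condition (8) also holds for $i=0$. Therefore all $f$ free arcs are modified between $T_{i-1}$ and $T_i$, for each $i=1,\dots,K$. This gives $fK$ modifications on $I_K$.

For a randomized algorithm, use the same random bits on all instances. For each $i$, with probability at least $1/3$, both $T_{i-1}$ and $T_i$ are finite and satisfy (8). Summing over $i$ gives at least $fK/3$ expected modifications. □

### 5.2. A matching algorithm

Like Algorithm 1, the following algorithm raises one arc of the given cycle in each iteration. It also remembers the set $S$ of arcs seen so far.

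**Algorithm 3.**

*Step 1:* Set $\delta=0$ and $S=\emptyset$.

*Step 2:* Call the subroutine. If there is no negative cycle, output $\delta$ and stop. Otherwise let $C$ be the returned cycle.

*Step 3:* If $C$ uses arcs outside $S$, add them to $S$ and solve the problem (2) on the subnetwork $S$. To do so, find the least $\lambda\in\{0\}\cup\{w_a:a\in S\}$ for which the condition of Lemma 2.2 holds with $J_a=[-p_a,q_a]$ for $w_a\le\lambda$ and $J_a=\{0\}$ otherwise. Let $\hat\delta$ be the vector constructed in the proof of that lemma. If there is no such $\lambda$, declare infeasibility and stop.

*Step 4:* Select an arc $e\in C$ with $c_e(\delta)<c_e(\hat\delta)$ and set $\delta_{a(e)}=\hat\delta_{a(e)}$. Go to Step 2.

**Theorem 5.3.** *For arbitrary data and every subroutine, Algorithm 3 succeeds on feasible instances and recognizes infeasible ones. It makes at most $m(f+1)$ modifications and, apart from the subroutine, takes strongly polynomial time.*

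**Proof.** The cycle $C$ is negative under $\delta$ and nonnegative under $\hat\delta$, so the arc in Step 4 exists.

An arc that is not free can only be moved from zero to the bound that maximizes the cost of its copy. It is therefore modified at most once. A free arc is modified at most once for each vector $\hat\delta$, and at most $m$ such vectors are computed. This proves termination and the bound on modifications. Each vector needs at most $m+1$ shortest path computations.

A feasible solution restricts to a feasible solution on $S$. Hence a declaration of infeasibility is right, and on a feasible instance $\lambda\le\lambda^*$ throughout. When an arc is first modified, its entry of $\hat\delta$ is nonzero, so its penalty is at most $\lambda^*$. The vector output in Step 2 is feasible and consequently optimal. □

For $1\le f\le m/4$, Theorems 5.1 and 5.3 give the order $\Theta(mf)$ as $m\to\infty$. If $f\to\infty$ and $f=o(m)$, the optimal number of modifications of a deterministic algorithm against the worst subroutine is $(1+o(1))\,mf$.

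## 6. Conclusion

The algorithm of Jiang et al. can be changed in two places, the choice of the cycle and the update of the costs. For integer costs and common integer bounds, changing only the choice always suffices when the bounds are at most 1. For all other such bounds, it is NP-complete to tell whether it suffices. Changing only the update yields a correct algorithm, but up to $\Theta(m^2)$ modifications are then needed, even with minimum mean cycles. Changing both, as in Theorem 4.1, allows one modification per arc.

Theorem 5.1 does not apply to algorithms that read all costs in advance, such as that of Tayyebi and Aman, or to algorithms that temporarily modify arcs of penalty above $\lambda^*$. The basic solutions in Theorem 4.3 are degenerate, and we leave open whether that theorem holds for nondegenerate ones.
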